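# AN UPPER–LOWER CLASS TEST FOR ARBITRARY RANDOM WALKS AND ARBITRARY SEQUENCES OF CLOSED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Let $S_n$ be the partial sums of i.i.d. random vectors in $\mathbb R^d$, and let $K_1,K_2,\dots$ be closed convex sets. We give a series that converges if and only if, almost surely, $S_n\in K_n$ for all large $n$. Its $n$th term involves only the moving sums of length $n$ and one convex set, an explicit intersection of translates of $K_n,K_{n+1},\dots$. Nothing is assumed about the distribution of the summands or about how $K_n$ varies with $n$. On the line this is an exact test for every random walk and every boundary. The sum of the series, truncated at one, also gives the probability of ever leaving the sets, up to factors depending only on $d$. Consequences include the corresponding test for Lévy processes, a Petrovski test for Brownian motion in regions with convex time sections, and a criterion for the uniform empirical process with weights depending on the sample size.

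*Key words and phrases.* Upper and lower classes, boundary crossing, moving sums, Lévy processes, weighted empirical processes.

## 0. Introduction

Let $X,X_1,X_2,\dots$ be independent random variables (rv) in $\mathbb R^d$ with common distribution $F$, and put $S_0=0$ and $S_n=X_1+\dots+X_n$. When $d=1$, a sequence $\{b_n\}$ belongs to the *upper class* if $P\{S_n>b_n\text{ i.o.}\}=0$, and to the *lower class* otherwise.

The model for deciding between the two classes is the Erdős–Feller–Kolmogorov–Petrovski (EFKP) test for a Wiener process $W$ [cf. Itô and McKean (1965, Section 1.8)]. If $q$ is positive, continuous and nondecreasing, and $q(t)/t^{1/2}$ is nonincreasing, then almost surely $W(t)\le q(t)$ for all small $t$ if and only if

$$\int_{0+}t^{-3/2}q(t)\exp(-q^2(t)/(2t))\,dt<\infty.\tag{0.1}$$

For heavy tails, Feller (1946b) showed that if $E|X|=\infty$ and $b_n/n$ is positive and nondecreasing, then almost surely $|S_n|\le b_n$ for all large $n$ if and only if

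$$\sum_nP\{|X|>b_n\}<\infty.\tag{0.2}$$

Both tests restrict the distribution as well as the boundary. So do the versions of (0.1) for sums with finite variance [Feller (1946a), Einmahl (1989)]. The general laws of the iterated logarithm of Klass (1976), Pruitt (1981), and Einmahl and Li (2005) admit many more distributions, but they concern the value of $\limsup S_n/b_n$, which does not determine the class of $\{b_n\}$. General criteria do exist in terms of capacities [Evans and Gariepy (1982), Benjamini, Pemantle, and Peres (1995)]. These require an optimization over measures on the whole space–time region, separately for each boundary.

In their work on weighted empirical processes, M. Csörgő, S. Csörgő, Horváth, and Mason (1986) characterized the nondecreasing upper functions of $W$ up to a constant multiple. They conjectured that the exact test (0.1) needs neither the continuity of $q$ nor the monotonicity of $q(t)/t^{1/2}$. This raises the question of whether an exact series test needs any assumption at all, on the boundary or on the distribution. We show that it does not.

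For $d=1$ the result reads as follows. Let $\mu_k$ be a median of $S_k$, and put

$$b_n^*:=\inf_{k\ge0}(b_{n+k}-\mu_k),\qquad \Sigma:=\sum_{n=1}^\infty\frac1nP\Big\{\max_{0\le j\le n}(S_{j+n}-S_j)>b_n^*\Big\}.$$

Then, for every $F$ and every $\{b_n\}$,

$$P\{S_n>b_n\text{ i.o.}\}=0\text{ or }1\quad\text{according as}\quad\Sigma<\infty\text{ or }\Sigma=\infty,\tag{0.3}$$

and, with absolute constants $c_1,c_2>0$,

$$c_1\min(1,\Sigma)\le P\{S_n>b_n\text{ for some }n\ge1\}\le c_2\Sigma.\tag{0.4}$$

For symmetric $F$ we may take $\mu_k=0$, so that $b^*$ is the greatest nondecreasing minorant of $b$. As in (0.1) and (0.2), the $n$th term is a function of $n$ and of a single level, and this function does not depend on the boundary.

In Section 1 we bound exit probabilities from below by moving sums. In Section 2 we prove the reverse inequality, which is the main step. Section 3 combines the two into (0.3) and (0.4), for closed convex sets in any dimension. Sections 4.1–4.3 contain applications.

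We use the following notation throughout. For $0<\gamma\le\frac12$, a point $\mu$ is a *$\gamma$-centre* of an rv $\xi$ if

$$P\{\langle u,\xi-\mu\rangle\ge0\}\ge\gamma\quad\text{for all }u\in\mathbb R^d.$$

Every rv in $\mathbb R^d$ has a $1/(d+1)$-centre [Rado (1946)]. We fix $\gamma$ and $\gamma$-centres $\mu_k$ of $S_k$, $k\ge0$; necessarily $\mu_0=0$. For closed convex sets $K_n$, which may be empty or equal to $\mathbb R^d$, put

$$K_n^*:=\bigcap_{k\ge0}(K_{n+k}-\mu_k)\subset K_n.$$

For a Borel set $K$ put

$$\pi_n(K):=P\{S_{j+n}-S_j\notin K\text{ for some }0\le j\le n\}.$$

The letter $C$ denotes finite constants that depend only on $d$ and $\gamma$.

## 1. A lower bound for exit probabilities in terms of moving sums

The inequality of this section needs no convexity.

**THEOREM 1.1.** *For every $N\ge1$ and all Borel sets $K_N,\dots,K_{2N-1}$,*

$$\sum_{N\le n<2N}\frac{\pi_n(K_n)}{n}\le111\,P\{S_n\notin K_n\text{ for some }N\le n<2N\}.\tag{1.1}$$

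We need two lemmas. The second uses the forward–backward martingale decomposition of Lyons and Zheng (1988). The argument is related to the comparison of the capacities of a Markov chain with those of its symmetrization [cf. Gaudillière and Landim (2014)].

**LEMMA 1.1.** *Let $\mathscr F_0\subset\dots\subset\mathscr F_J$ be $\sigma$-fields, let $G_1\supset\dots\supset G_J$ be events, and put $H_j=P(G_j\mid\mathscr F_j)$. Then*

$$\sum_{j=1}^JE\operatorname{Var}(H_j\mid\mathscr F_{j-1})\le2P(G_1).$$

**PROOF.** Put $G_{J+1}=\emptyset$ and $\bar H_j=P(G_j\mid\mathscr F_{j-1})$. Then $0\le\bar H_{j+1}\le H_j\le1$. The sum equals

$$\sum_{j=1}^JE(H_j^2-\bar H_j^2)\le\sum_{j=1}^JE(H_j^2-\bar H_{j+1}^2)\le2\sum_{j=1}^J\big(P(G_j)-P(G_{j+1})\big)=2P(G_1).\qquad\square$$

**LEMMA 1.2.** *If $h$ is a bounded Borel function equal to $1$ outside $K$, then*

$$\pi_n(K)\le37\big(Eh^2(S_n)+nE\operatorname{Var}(h(S_n)\mid S_{n-1})\big).\tag{1.2}$$

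**PROOF.** Write $v=E\operatorname{Var}(h(S_n)\mid S_{n-1})$ and $\bar h(x)=Eh(x+X)$, and set

$$H_j=h(S_{j+n}-S_j),\qquad g_j=\bar h(S_{j+n-1}-S_j).$$

For $1\le j\le n$ we have $H_j-H_{j-1}=\xi_j-\eta_j$, where $\xi_j=H_j-g_j$ and $\eta_j=H_{j-1}-g_j$.

The rv $\xi_1,\dots,\xi_n$ are martingale differences for the $\sigma$-fields $\sigma(X_1,\dots,X_{j+n})$. The rv $\eta_n,\dots,\eta_1$, in this order, are martingale differences for the $\sigma$-fields $\sigma(X_j,X_{j+1},\dots)$. All of them have variance $v$. Since

$$\max_{0\le j\le n}|H_j|\le|H_0|+\max_j|\xi_1+\dots+\xi_j|+2\max_j|\eta_j+\dots+\eta_n|,$$

Doob's inequality gives $\|\max_j|H_j|\|_2\le\|H_0\|_2+6(nv)^{1/2}$. The maximum is at least $1$ on the event defining $\pi_n(K)$, and $(x+6y)^2\le37(x^2+y^2)$. $\square$

**PROOF OF THEOREM 1.1.** For $N\le n<2N$ let

$$G_n=\{S_k\notin K_k\text{ for some }n\le k<2N\}.$$

Then $P(G_n\mid X_1,\dots,X_n)=h_n(S_n)$, where $0\le h_n\le1$ and $h_n=1$ outside $K_n$. We have $Eh_n^2(S_n)\le P(G_N)$, and Lemma 1.1 gives

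$$\sum_{N\le n<2N}E\operatorname{Var}(h_n(S_n)\mid S_{n-1})\le2P(G_N).$$

Apply (1.2) to $h_n$, divide by $n$, and sum. $\square$

## 2. The matching upper bound for convex sets

We now show that (1.1) can be reversed once $K_n$ is replaced by $K_n^*$ in the moving sums.

**THEOREM 2.1.** *For all closed convex sets $K_n$ and every $N\in\{1,2,4,\dots\}$,*

$$P\{S_n\notin K_n\text{ for some }N\le n<2N\}\le\frac CN\sum_{N/2\le n<2N}\pi_n(K_n^*).\tag{2.1}$$

Three known results will be used.

**FACT 1** (Joag-Dev and Proschan, 1983). *Let $(\xi_1,\dots,\xi_n)$ be a uniformly random permutation of $n$ fixed real numbers. Two coordinatewise nonincreasing functions of disjoint sets of the $\xi_i$ have nonpositive covariance.*

**FACT 2** [Dudley (1978); cf. Devroye and Lugosi (2001, Chapters 3–4)]. *There is an absolute constant $A\ge1$ such that, for i.i.d. rv $\xi_1,\dots,\xi_R$ in $\mathbb R^d$,*

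$$E\sup_u\Big|\frac1R\sum_{l=1}^RI\{\langle u,\xi_l\rangle\le0\}-P\{\langle u,\xi_1\rangle\le0\}\Big|\le A(d/R)^{1/2}.$$

**FACT 3** (McDiarmid, 1989). *Suppose that a function of $R$ independent rv changes by at most $1/R$ when one of them is changed. Then it deviates from its mean by $x>0$ or more, in a given direction, with probability at most $\exp(-2Rx^2)$.*

Both sides of (2.1) will be compared with an expectation containing a random weight, which we now define. Let $r$ be a power of $2$. For $m\in\{1,2,4,\dots,r\}$ and $u\in\mathbb R^d$ put

$$t_m(u;x_1,\dots,x_m):=\frac1m\sum_{k=0}^{m-1}I\{\langle u,x_1+\dots+x_k-\mu_k\rangle\le0\}.$$

Then $0\le t_m\le1$, $t_1=1$, and $Et_m(u;X_1,\dots,X_m)\ge\gamma$. Cut $y=(x_1,\dots,x_r)$ into $r/m$ consecutive blocks of length $m$, and let $T_m(u;y)$ be the average of $t_m(u;\cdot)$ over these blocks. The set

$$B_m:=\{y:\min_uT_m(u;y)\le\gamma/2\}$$

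is semialgebraic, hence Borel. The weight is

$$V(y):=\max\big(\{1\}\cup\{r/m:y\in B_m\}\big),\qquad V:=V(X_1,\dots,X_r).\tag{2.2}$$

Thus $r/V$ is the shortest block length at which the sample shows a drift away from the centres, and it equals $r$ if there is no such length.

**LEMMA 2.1.** *Let $n\ge r$, let $H$ be a bounded nonnegative Borel function of $X_1,\dots,X_n$, and put $v_i=E\operatorname{Var}(H\mid X_l,\,l\ne i)$. Then*

$$E(VH^2)\le C\Big(EH^2+\sum_{i=1}^rv_i\Big).\tag{2.3}$$

**PROOF.** By adding a constant that later tends to zero, we may assume that $H$ is bounded away from zero. We may also assume that $EH^2=1$. Let $\mathscr F_i=\sigma(X_1,\dots,X_i)$ and

$$f_i:=\big(E(H^2\mid\mathscr F_i)\big)^{1/2},\qquad\delta_i:=1-\frac{E(f_i\mid\mathscr F_{i-1})}{f_{i-1}},\qquad\Delta:=\sum_{i=1}^r\delta_i.$$

We regard these as functions of $y$. Note that $0\le\delta_i<1$ and that $\delta_i$ depends only on $x_1,\dots,x_{i-1}$.

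Let $\nu$ be the probability measure with density $f_r^2$ relative to the product measure $F^r$, so that $E(VH^2)=\int V\,d\nu$. The partial sums of the $\delta_i$ form the Hellinger process of $\nu$ and $F^r$, and the stopping argument below comes from that theory [cf. Jacod and Shiryaev (1987, Chapters IV–V)].

Since $E(f_i\mid\mathscr F_{i-1})\le f_{i-1}$,

$$\int\delta_i\,d\nu=E\big(f_{i-1}^2-f_{i-1}E(f_i\mid\mathscr F_{i-1})\big)\le E\operatorname{Var}(f_i\mid\mathscr F_{i-1}).$$

Let a prime indicate that $X_i$ has been replaced by an independent copy. The triangle inequality for the $L^2$ norm in the variables $X_{i+1},\dots,X_n$ gives

$$E\operatorname{Var}(f_i\mid\mathscr F_{i-1})=\tfrac12E(f_i-f_i')^2\le\tfrac12E(H-H')^2=v_i.$$

Hence

$$\int\Delta\,d\nu\le\sum_{i=1}^rv_i.\tag{2.4}$$

Set $\varepsilon=\gamma^2/512$, $a=\gamma\varepsilon/8$, and $R_1=64A^2d/\gamma^2$. We claim that, whenever $R:=r/m\ge R_1$,

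$$\nu\big(B_m\cap\{\Delta\le aR\}\big)\le2\exp(-\gamma^2R/128).\tag{2.5}$$

Consider one of the $R$ blocks, with index set $\Lambda$, and fix the coordinates preceding it. Let $E_\Lambda$ denote integration over the block with respect to $F^m$. Under $\nu$, the block has conditional density $\rho^2$, where

$$\rho=\prod_{i\in\Lambda}f_i/f_{i-1}.$$

Call the block *good* if $\sum_{i\in\Lambda}\delta_i\le\varepsilon$. Let $\prod'$ denote the product over those $i\in\Lambda$ for which $\sum_{l\in\Lambda,\,l\le i}\delta_l\le\varepsilon$, and put $\tilde\rho=\prod'f_i/f_{i-1}$. Then $\tilde\rho=\rho$ if the block is good.

Whether $i$ enters $\prod'$ is decided by the coordinates before $i$. Integrating one coordinate at a time therefore gives

$$E_\Lambda\tilde\rho^2=1,\qquad E_\Lambda\Big(\tilde\rho\Big/{\prod}'(1-\delta_i)\Big)=1.$$

As $\prod'(1-\delta_i)\ge1-\varepsilon$, we get $E_\Lambda\tilde\rho\ge1-\varepsilon$, and so $E_\Lambda(\tilde\rho-1)^2\le2\varepsilon$. By the Cauchy–Schwarz inequality,

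$$E_\Lambda\big((\rho^2-1)^+I\{\text{good}\}\big)\le\tfrac12E_\Lambda|\tilde\rho^2-1|\le(2\varepsilon)^{1/2}=\gamma/16.\tag{2.6}$$

Now construct $Y$ with law $\nu$ and $Y'$ with law $F^r$, block by block. At each stage use the maximal coupling of the conditional laws $\rho^2F^m$ and $F^m$. On the event that the two new blocks differ, the block of $Y$ has conditional subdensity $(\rho^2-1)^+$.

By (2.6), the number of blocks of $Y$ that are good and differ from those of $Y'$ is stochastically dominated by a binomial $(R,\gamma/16)$ rv. By Fact 3, this number exceeds $\gamma R/8$ with probability at most $\exp(-\gamma^2R/128)$. Moreover, if $\Delta(Y)\le aR$, then at most $\gamma R/8$ blocks of $Y$ are not good. Consequently, outside an event of probability at most $\exp(-\gamma^2R/128)$, the relations $Y\in B_m$ and $\Delta(Y)\le aR$ imply

$$\min_uT_m(u;Y')\le\gamma/2+\gamma/4.\tag{2.7}$$

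Applying Fact 2 separately for each $k$ in the definition of $t_m$, we obtain

$$E\min_uT_m(u;Y')\ge\gamma-A(d/R)^{1/2}\ge7\gamma/8.$$

By Fact 3, (2.7) has probability at most $\exp(-\gamma^2R/32)$. This proves (2.5).

Finally, with $R$ running over the powers of $2$ in $[R_1,r]$,

$$V(y)\le R_1+\Delta(y)/a+\sum_RR\,I\{y\in B_{r/R},\ \Delta(y)\le aR\}.$$

Integrating with respect to $\nu$ and using (2.4) and (2.5) yields (2.3). $\square$

**LEMMA 2.2.** *For $n\ge2r$ and every Borel set $K$,*

$$E\big(VI\{S_n\notin K\}\big)\le C\pi_n(K).\tag{2.8}$$

**PROOF.** Apply Lemma 1.1 with $J=r$, $\mathscr F_j=\sigma(X_1,\dots,X_{j+n})$, and

$$G_j=\{S_{l+n}-S_l\notin K\text{ for some }j\le l\le r\}.$$

It provides an index $j\le r$ for which $H_j=P(G_j\mid\mathscr F_j)$ satisfies

$$E\operatorname{Var}(H_j\mid\mathscr F_{j-1})\le2\pi_n(K)/r.$$

The rv $H_j$ is a function of $X_{j+1},\dots,X_{j+n}$. It equals $1$ when their sum is outside $K$, and $EH_j^2\le\pi_n(K)$.

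Every moving sum occurring in $G_j$ contains all of $X_{r+1},\dots,X_{j+n}$. Hence $H_j$ is symmetric in these variables, and there are at least $r$ of them. Relabel $X_{j+n},\dots,X_{j+1}$ as $X_1,\dots,X_n$. We obtain a function $H\ge I\{S_n\notin K\}$ with

$$EH^2\le\pi_n(K),\qquad v_1=\dots=v_r\le2\pi_n(K)/r.$$

Now (2.8) follows from (2.3). $\square$

**PROOF OF THEOREM 2.1.** Let $R_0$ be the least power of $2$ with $R_0\ge64/\gamma^3$. If $N<4R_0$, then (2.1) follows from $P\{S_n\notin K_n\}\le\pi_n(K_n^*)$. Assume that $N\ge4R_0$, and define $V$ with $r=N/4$. For $N\le n<2N$ put

$$\Psi_n:=V\sum_{k=0}^{r-1}I\{S_{n-k}\notin K_{n-k}^*\}.$$

Fix $n$ vectors whose sum is outside $K_n$. Let $E'$ and $P'$ refer to the experiment in which $X_1,\dots,X_n$ are these vectors in uniformly random order. We first show that

$$E'\Psi_n\ge\gamma r/(4R_0).\tag{2.9}$$

Since $K_n$ is closed and convex, there is a $u$ such that the half-space $\{z:\langle u,z-S_n\rangle\ge0\}$ does not meet $K_n$. This $u$ does not depend on the order. If $\langle u,S_n-S_{n-k}-\mu_k\rangle\le0$, then $S_{n-k}+\mu_k$ lies in the half-space, and hence $S_{n-k}\notin K_{n-k}^*$. Thus, for $m\in\{1,2,4,\dots,r\}$,

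$$\Psi_n\ge Vm\tau_m,\qquad\tau_m:=t_m(u;X_n,X_{n-1},\dots,X_{n-m+1}).\tag{2.10}$$

Write $T_m=T_m(u;X_1,\dots,X_r)$ and $a_m=E'\tau_m=E'T_m$. Then $a_1=1$ and $a_{2m}\ge a_m/2$.

If $a_m>\gamma/4$ for $m=r/R_0$, then (2.9) follows from (2.10) and $V\ge1$.

Otherwise let $m$ be the least power of $2$ with $a_m\le\gamma/4$. Then $2\le m\le r/R_0$ and $a_m\ge\gamma/8$. The function $t_m(u;\cdot)$ is nonincreasing in the numbers $\langle u,X_i\rangle$. By Fact 1, the variance of $T_m$ is therefore at most $m/(4r)\le1/(4R_0)$. Chebyshev's inequality gives

$$P'\{T_m>\gamma/2\}\le4/(\gamma^2R_0)\le\gamma/16.$$

On the complementary event $V\ge r/m$. Hence (2.10) yields $E'\Psi_n\ge r(\gamma/8-\gamma/16)$, and (2.9) holds in this case too.

We return to the original probability. Let $G$ be the event on the left of (2.1). On $G$, let $\sigma$ be the *last* $n\in[N,2N)$ with $S_n\notin K_n$. The event $\{\sigma=n\}$ is invariant under permutations of $X_1,\dots,X_n$, so (2.9) gives

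$$E\big(\Psi_nI\{\sigma=n\}\big)\ge\frac{\gamma r}{4R_0}P\{\sigma=n\}.$$

These events are disjoint, and every index $n-k$ occurring in $\Psi_n$ lies in $[N/2,2N)$. Summing over $n$, we find that

$$\frac{\gamma N}{16R_0}P(G)\le\sum_{N/2\le n<2N}E\big(VI\{S_n\notin K_n^*\}\big).$$

Since $N/2=2r$, Lemma 2.2 applies to each term, and (2.1) follows. $\square$

## 3. The upper–lower class test

For closed convex sets $K_1,K_2,\dots$ define

$$\Sigma:=\sum_{n=1}^\infty\pi_n(K_n^*)/n.$$

Below, $x/(x+c)$ means $1$ when $x=\infty$.

**THEOREM 3.1.** *For every distribution $F$ on $\mathbb R^d$ and all closed convex sets $K_n$,*

$$\frac{\gamma\Sigma}{\Sigma+888}\le P\{S_n\notin K_n\text{ for some }n\ge1\}\le C\Sigma.\tag{3.1}$$

**THEOREM 3.2.** *For every distribution $F$ on $\mathbb R^d$ and all closed convex sets $K_n$,*

$$P\{S_n\notin K_n\text{ i.o.}\}=\begin{cases}0&\text{if }\Sigma<\infty,\\1&\text{if }\Sigma=\infty.\end{cases}$$

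The choice $\gamma=1/(d+1)$ is always available, and with it the constants in (3.1) depend only on $d$. Taking $d=1$, $\gamma=\frac12$, and $K_n=(-\infty,b_n]$ gives (0.3) and (0.4).

**PROOF OF THEOREMS 3.1 AND 3.2.** For $i\ge0$ let

$$D_i=\{S_n\notin K_n\text{ for some }2^i\le n<2^{i+1}\},$$

and define $D_i^*$ in the same way from the sets $K_n^*$. Theorems 2.1 and 1.1 give

$$\sum_iP(D_i)\le C\Sigma,\qquad\sum_iP(D_i^*)\ge\Sigma/111.\tag{3.2}$$

The first inequality proves the upper bound in (3.1). By the Borel–Cantelli lemma, it also proves the convergent case of Theorem 3.2.

For the other half we use a standard projection bound [cf. Dembo, Kagan, and Shepp (2001)]. Let $l<i$, and cut $X_1,\dots,X_{2^i}$ into $2^{i-l-1}$ consecutive groups of length $2^{l+1}$. The conditional expectations of $I(D_i^*)-P(D_i^*)$ given the individual groups are its projections on mutually orthogonal subspaces. They have equal variances, because $D_i^*$ is invariant under permutations of the groups. By Bessel's inequality, each variance is at most $2^{l+1-i}P(D_i^*)$. Since $D_l^*$ depends only on the first group,

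$$\operatorname{Cov}\big(I(D_l^*),I(D_i^*)\big)\le2^{(l+1-i)/2}\big(P(D_l^*)P(D_i^*)\big)^{1/2}.$$

As $1+2\sum_{k\ge0}2^{-k/2}<8$, the variance of any finite sum of these indicators is at most $8$ times its mean. The second moment inequality and a passage to the limit give, for every $i_0$,

$$P\Big(\bigcup_{i\ge i_0}D_i^*\Big)\ge\frac{s}{s+8},\qquad s=\sum_{i\ge i_0}P(D_i^*).\tag{3.3}$$

Next we remove the stars by the argument of P. Lévy's inequality. If $x\notin K_n^*$, then $x+\mu_k\notin K_{n+k}$ for some $k\ge0$. Some closed half-space with $x+\mu_k$ on its boundary misses $K_{n+k}$, and therefore $P\{x+S_k\notin K_{n+k}\}\ge\gamma$. The Markov property at the first $n\ge2^{i_0}$ with $S_n\notin K_n^*$ now gives

$$P\Big(\bigcup_{i\ge i_0}D_i\Big)\ge\gamma P\Big(\bigcup_{i\ge i_0}D_i^*\Big).\tag{3.4}$$

With $i_0=0$, (3.2)–(3.4) prove the lower bound in (3.1). If $\Sigma=\infty$, they show that the left side of (3.4) is at least $\gamma$ for every $i_0$. Hence $P\{S_n\notin K_n\text{ i.o.}\}\ge\gamma$, and the Hewitt–Savage zero–one law completes the proof. $\square$

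The following consequence of Theorem 3.2 is immediate.

**COROLLARY 3.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $a_n\in\mathbb R^d$ and $b_n>0$ be arbitrary. Let $\Sigma(\lambda)$ be the series for the balls $K_n=\{x:\|x-a_n\|\le\lambda b_n\}$. Then, with $\inf\emptyset=\infty$,*

$$\limsup_{n\to\infty}\|S_n-a_n\|/b_n=\inf\{\lambda>0:\Sigma(\lambda)<\infty\}\quad\text{a.s.}$$

**REMARK 3.1.** The sets $K_n^*$ cannot be replaced by $K_n$ in (3.1). Take $X=0$, and let $K_n=\mathbb R^d$ except for one set $K_N$ that misses the origin. The exit probability is $1$, while the unstarred series equals $1/N$.

**REMARK 3.2.** The constant $C$ must depend on $d$, even when $\gamma=\frac12$. Let $X$ be uniform on the $2d$ signed coordinate vectors, and take $\mu_k=0$. Let $K_n=\mathbb R^d$, except that $K_N$ is the Euclidean ball of radius $(N-1)^{1/2}$ about the origin. As $d\to\infty$, the exit probability tends to $1$ and $\Sigma\to1/N$.

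## 4. Applications

### 4.1. Lévy processes at zero and at infinity

Let $Z$ be a Lévy process in $\mathbb R^d$, with paths that are right-continuous and have left limits. For $s\ge0$ let $M(s)$ be a nonempty set of $\gamma$-centres of $Z(s)$, such that $\{(s,\mu):\mu\in M(s)\}$ is closed. By the portmanteau theorem, the sets of all $1/(d+1)$-centres always qualify. For symmetric $Z$ we may take $M(s)=\{0\}$ and $\gamma=\frac12$.

Let $K(t)$, $t>0$, be closed convex sets whose graph $\{(t,x):x\in K(t)\}$ is Borel. For $0<T\le\infty$ put

$$K_T^*(t):=\bigcap\{K(t+s)-\mu:\ 0\le s<T-t,\ \mu\in M(s)\},$$

$$\pi(t,K):=P\{Z(v+t)-Z(v)\notin K\text{ for some }0\le v\le t\},$$

$$\Sigma_T:=\int_0^T\pi(t,K_T^*(t))\,\frac{dt}t.$$

**THEOREM 4.1.1.** *For every Lévy process $Z$ and all $M$ and $K$ as above, the following hold.*

(i) *For $0<T\le\infty$,*

$$\frac{\gamma\Sigma_T}{\Sigma_T+888}\le P\{Z(t)\notin K(t)\text{ for some }0<t<T\}\le C\Sigma_T.$$

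(ii) *The probability that $Z(t)\notin K(t)$ for arbitrarily small $t$ is $0$ if $\Sigma_T<\infty$ for some $T>0$, and is $1$ otherwise.*

(iii) *The probability that $Z(t)\notin K(t)$ for arbitrarily large $t$ is $0$ if $\int_1^\infty\pi(t,K_\infty^*(t))t^{-1}dt<\infty$, and is $1$ otherwise.*

The proof is a discretization and is given in the Appendix.

### 4.2. The Petrovski test for regions with convex time sections

For a standard Wiener process $W$ in $\mathbb R^d$, the integrand can be evaluated up to constants. Let $\psi(p)=p\log(e/p)$, with $\psi(0)=0$, and let $\Phi$ be the standard normal distribution function.

**THEOREM 4.2.1.** *Let $K(t)$, $t>0$, be closed convex sets with Borel graph, and put*

$$p_T(t)=P\Big\{W(t)\notin\bigcap_{t\le s<T}K(s)\Big\}.$$

*Then almost surely $W(t)\in K(t)$ for all small $t$ if and only if*

$$\int_0^T\psi(p_T(t))\,\frac{dt}t<\infty\quad\text{for some }T>0.\tag{4.2.1}$$

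For centred balls with regularly behaving radii, this is the test of Dvoretzky and Erdős (1951).

**PROOF.** By Theorem 4.1.1 with $M(s)=\{0\}$ and by scaling, it is enough to show that for every closed convex $K$

$$\psi(p)/C\le\pi(1,K)\le C\psi(p),\qquad p:=P\{W(1)\notin K\}.\tag{4.2.2}$$

If $p=0$, then $K=\mathbb R^d$. If $p\ge e^{-3}$, then (4.2.2) follows from $p\le\pi(1,K)\le1$. So let $0<p<e^{-3}$, and put $L=\log(e/p)>4$.

For the lower bound let $J=\lfloor\log(1/p)\rfloor$ and

$$A_j=\{W(1+j/J)-W(j/J)\notin K\},\qquad0\le j\le J.$$

The increments defining $A_i$ and $A_j$ have correlation $\theta=1-|i-j|/J$. The hypercontractive inequality of Nelson (1973) gives

$$P(A_i\cap A_j)\le p^{2/(1+\theta)}\le p\,e^{-|i-j|/2}.$$

The second moment inequality then yields $\pi(1,K)\ge(J+1)p/5$.

For the upper bound, note that the origin is interior to $K$, because $p<\frac12$. Let $\rho$ be its distance from the complement of $K$. A supporting half-space shows that $p\ge1-\Phi(\rho)$, whence $\rho\ge1$ and $L\le C\rho^2$. The Minkowski functional $g$ of $K$ is Lipschitz with constant $1/\rho$. Put

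$$h=\min\{1,(1+L(g-1))^+\},\qquad\lambda=1-1/L.$$

Then $h=1$ outside $K$ and $h=0$ on $\lambda K$. Apply Lemma 1.2 to the walk $W(k/n)$, use the Gaussian Poincaré inequality for the last step, and let $n\to\infty$. This gives

$$\pi(1,K)\le37E\big(h^2+|\nabla h|^2\big)(W(1))\le CL\,P\{W(1)\notin\lambda K\}.$$

The density of $W(1)/\lambda$ relative to that of $W(1)$ is at most $\exp(|x|^2/L)$. By Hölder's inequality,

$$P\{W(1)\notin\lambda K\}\le p^{1-4/L}\big(Ee^{|W(1)|^2/4}\big)^{4/L}\le e^42^{d/2}p.$$

This proves (4.2.2). $\square$

**COROLLARY 4.2.1.** *Let $d=1$, let $q$ be positive and nondecreasing on $(0,T]$, and let $c>0$. Then almost surely $|W(t)|\le(2c)^{1/2}q(t)$ for all small $t$ if and only if*

$$\int_0^T\Big(1+\frac{q(t)}{t^{1/2}}\Big)e^{-cq^2(t)/t}\,\frac{dt}t<\infty.$$

*Consequently $\limsup_{t\downarrow0}|W(t)|/q(t)=\beta$ a.s., where*

$$\frac{\beta^2}2=\inf\Big\{c>0:\int_0^Te^{-cq^2(t)/t}\,\frac{dt}t<\infty\Big\}.$$

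**PROOF.** On $x\ge0$, the ratio of $\psi(2(1-\Phi(x)))$ to $(1+x)e^{-x^2/2}$ is bounded away from zero and infinity. So the first statement is a case of (4.2.1). The second follows because $(1+x)e^{-\varepsilon x^2}$ is bounded for every $\varepsilon>0$. $\square$

**REMARK 4.2.1.** Corollary 4.2.1 contains the conjecture of Csörgő et al. (1986). Integral tests for the one-dimensional Wiener process without the classical regularity conditions were studied by Keprta (1998), and no priority is claimed for this special case.

### 4.3. The uniform empirical process with weights depending on the sample size

Let $\alpha_n$ be the empirical process of $n$ independent uniform $(0,1)$ rv. Let $w_n:(0,\frac12)\to[0,\infty)$ be arbitrary Borel functions. Let $\Pi$ be a Poisson process of rate one, and let $m(s)$ be the largest median of $\Pi(s)$. For $0<t<n/2$ let $k_n(t)$ be the least integer strictly greater than

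$$\inf_{t\le s<n/2}\big(s+n^{1/2}w_n(s/n)-m(s-t)\big).$$

For integers $k$ put

$$\kappa(t,k)=1-\big(P\{\Pi(t)<k\}\big)^2+P\{\Pi(t)=k\}\,E(k-1-\Pi(t))^+.$$

**THEOREM 4.3.1.** *As $n\to\infty$, we have $P\{\alpha_n(s)\le w_n(s)\text{ for all }0<s<\frac12\}\to1$ if and only if*

$$\int_0^{n/2}\kappa(t,k_n(t))\,\frac{dt}t\to0.$$

**PROOF.** Consider the sample points in $(0,\frac12)$ and the jump points of $\Pi(n\,\cdot)$ in the same interval. Given their number, both are independent and uniform. The binomial $(n,\frac12)$ and Poisson $(n/2)$ laws are mutually contiguous, by the local limit theorem. Hence the first condition is equivalent to

$$P\{\Pi(t)>t+n^{1/2}w_n(t/n)\text{ for some }0<t<n/2\}\to0.$$

Apply Theorem 4.1.1(i), with $M(s)$ the set of medians of $\Pi(s)$. It remains to check the classical scan formula [cf. Naus (1982)]

$$P\Big\{\max_{0\le v\le t}\big(\Pi(v+t)-\Pi(v)\big)\ge k\Big\}=\kappa(t,k).\tag{4.3.1}$$

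This is trivial for $k\le0$. Let $k\ge1$ and $p_j=P\{\Pi(t)=j\}$. Given $\Pi(t)=i$ and $\Pi(2t)-\Pi(t)=j$, the moving count goes from $i$ to $j$ by $i$ downward and $j$ upward unit steps in random order. For $i,j<k$, the reflection principle shows that it reaches $k$ with probability $\binom{i+j}k/\binom{i+j}i$. These pairs contribute

$$\sum_{0\le i,j<k}p_kp_{i+j-k}=p_k\sum_{l\ge0}(k-1-l)^+p_l.$$

The remaining pairs contribute $1-(P\{\Pi(t)<k\})^2$. This proves (4.3.1). $\square$

## APPENDIX

**Proof of Theorem 4.1.1.** Replacing $K(t)$ by $\mathbb R^d$ for $t\ge T$, we may work with $T=\infty$. Write $K^*=K_\infty^*$.

We first settle measurability. The set $\{(t,x):x\notin K^*(t)\}$ is a projection of a Borel set, and hence is universally measurable. Each $K^*(t)$ is closed, so by right continuity it suffices to use rational $v/t$ in the definition of $\pi(t,K^*(t))$. The integrand is therefore Lebesgue measurable.

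Next fix an interval of times. For each open ball $B$ with rational centre and radius, consider the times $t$ in this interval for which $B\cap K(t)=\emptyset$. Choose a countable subset of these times such that each of the others is a limit of chosen times from the right. By right continuity, if $Z(t)\notin K(t)$ somewhere in the interval, then this also happens at a time chosen for some ball. Thus exit events are determined by countably many fixed times. The same holds for $K^*$.

For $\tau>0$ let $D(\tau)=\{Z(t)\notin K(t)\text{ for some }\tau\le t<2\tau\}$, and define $D^*(\tau)$ similarly. We shall prove that

$$\int_\tau^{2\tau}\pi(t,K^*(t))\,\frac{dt}t\le111\,P(D^*(\tau))\tag{A.1}$$

and

$$P(D(\tau))\le\frac C\tau\int_{\tau/2}^{2\tau}\pi(t,K^*(t))\,dt.\tag{A.2}$$

*Proof of* (A.1). Define $\pi^{(n)}(t)$ as $\pi(t,K^*(t))$, but with $v$ restricted to the multiples of $t/n$. By right continuity, $\pi^{(n)}(t)\to\pi(t,K^*(t))$. Apply Theorem 1.1 to the walk $Z(n\delta)$, with $N=\lceil\tau/\delta\rceil$. Use the sets $K^*(n\delta)$ when $\tau\le n\delta<2\tau$, and $\mathbb R^d$ otherwise. This gives

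$$\sum_{\tau\le n\delta<2\tau}\pi^{(n)}(n\delta)/n\le111\,P(D^*(\tau)).$$

Integrate over $\varepsilon\le\delta\le2\varepsilon$ with respect to $d\delta/\delta$, and substitute $t=n\delta$:

$$\int_\tau^{2\tau}\sum_{t/(2\varepsilon)\le n\le t/\varepsilon}\frac{\pi^{(n)}(t)}n\,\frac{dt}t\le111(\log2)\,P(D^*(\tau)).$$

As $\varepsilon\downarrow0$, the inner sum tends to $(\log2)\,\pi(t,K^*(t))$. Fatou's lemma yields (A.1).

*Proof of* (A.2). Fix $\eta>0$ and finitely many distinct times $t_i\in[\tau,2\tau)$. Let $N$ be a large power of $2$, and put $\delta=\tau/N$ and $n_i=\lfloor t_i/\delta\rfloor$. Let

$$K_{n_i}=\{x:\operatorname{dist}(x,K(t_i))\le\eta\},$$

and let $K_n=\mathbb R^d$ for all other $n$. Choose $\mu_k\in M(k\delta)$. Theorem 2.1 for the walk $Z(n\delta)$ gives

$$P\{\operatorname{dist}(Z(n_i\delta),K(t_i))>\eta\text{ for some }i\}\le\frac C\tau\int_{\tau/2}^{2\tau}\pi_{\lfloor t/\delta\rfloor}\big(K^*_{\lfloor t/\delta\rfloor}\big)\,dt.\tag{A.3}$$

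Fix $t$, and write $n=\lfloor t/\delta\rfloor$. Almost every path is continuous at $t$ and $2t$ and has no two jumps exactly $t$ apart. Suppose that, for such a path, the event defining $\pi_n(K_n^*)$ occurs for infinitely many $N$. For each such $N$ there are $j\le n$ and $i$ with $n_i\ge n$ and

$$\operatorname{dist}\big(Z((j+n)\delta)-Z(j\delta)+\mu_{n_i-n},\,K(t_i)\big)>\eta.$$

The centres are bounded on bounded time intervals, by tightness. Along a subsequence, therefore, $i$ is fixed, $j\delta\to v\in[0,t]$, the increments converge to a point $x$, and $\mu_{n_i-n}\to\mu$. Since the graph of $M$ is closed, $\mu\in M(t_i-t)$. Also $x+\mu\notin K(t_i)$, so $x\notin K^*(t)$.

At most one of $v$ and $v+t$ is a jump time, and neither is one if $v=0$ or $v=t$. Hence $x$ lies in the closure of $\{Z(v'+t)-Z(v'):0\le v'\le t\}$. As $K^*(t)$ is closed, the event defining $\pi(t,K^*(t))$ occurs.

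It follows that the upper limit of the integrand in (A.3), as $N\to\infty$, is at most $\pi(t,K^*(t))$. The integrand is bounded by $1$, so Fatou's lemma shows that

$$P\{\operatorname{dist}(Z(t_i),K(t_i))>\eta\text{ for some }i\}$$

is at most the right side of (A.2). Let $\eta\downarrow0$, and let the finite set of times increase to the countable set determining $D(\tau)$. This proves (A.2).

*Conclusion.* Put $D_i=D(2^i)$ and $D_i^*=D^*(2^i)$ for all integers $i$. The proof of (3.3) applies to any set of indices, with the increments of $Z$ over intervals of length $2^{l+1}$ serving as the groups. The proof of (3.4) applies to every finite set of exit times from $K^*$, and hence to the countable determining sets. Together with (A.1) and (A.2), these inequalities give (i).

The convergent cases of (ii) and (iii) follow from (A.2) and the Borel–Cantelli lemma. If $\Sigma_T=\infty$ for every $T$, then by (i) an exit before time $T$ has probability at least $\gamma$ for every $T$. Blumenthal's zero–one law completes (ii). If the integral in (iii) diverges, then by (A.1), (3.3), and (3.4) an exit at or after time $2^{i_0}$ has probability at least $\gamma$ for every $i_0$. The Hewitt–Savage law, applied to the increments of the path over successive unit intervals, completes (iii). $\square$

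## REFERENCES

BENJAMINI, I., PEMANTLE, R. and PERES, Y. (1995). Martin capacity for Markov chains. *Ann. Probab.* **23** 1332–1346.

CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

DEMBO, A., KAGAN, A. and SHEPP, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7** 343–350.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

DVORETZKY, A. and ERDŐS, P. (1951). Some problems on random walk in space. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 353–367.

EINMAHL, U. (1989). The Darling–Erdős theorem for sums of i.i.d. random variables. *Probab. Theory Related Fields* **82** 241–257.

EINMAHL, U. and LI, D. (2005). Some results on two-sided LIL behavior. *Ann. Probab.* **33** 1601–1624.

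EVANS, L. C. and GARIEPY, R. F. (1982). Wiener's criterion for the heat equation. *Arch. Rational Mech. Anal.* **78** 293–314.

FELLER, W. (1946a). The law of the iterated logarithm for identically distributed random variables. *Ann. of Math.* **47** 631–638.

FELLER, W. (1946b). A limit theorem for random variables with infinite moments. *Amer. J. Math.* **68** 257–262.

GAUDILLIÈRE, A. and LANDIM, C. (2014). A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probab. Theory Related Fields* **158** 55–89.

ITÔ, K. and MCKEAN, H. P., JR. (1965). *Diffusion Processes and their Sample Paths.* Springer, Berlin.

JACOD, J. and SHIRYAEV, A. N. (1987). *Limit Theorems for Stochastic Processes.* Springer, Berlin.

JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11** 286–295.

KEPRTA, S. (1998). Integral tests for some processes related to Brownian motion. In *Asymptotic Methods in Probability and Statistics* (B. Szyszkowicz, ed.). North-Holland, Amsterdam.

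KLASS, M. J. (1976). Toward a universal law of the iterated logarithm, Part I. *Z. Wahrsch. verw. Gebiete* **36** 165–178.

LYONS, T. J. and ZHENG, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press, Cambridge.

NAUS, J. I. (1982). Approximations for distributions of scan statistics. *J. Amer. Statist. Assoc.* **77** 177–183.

NELSON, E. (1973). The free Markoff field. *J. Funct. Anal.* **12** 211–227.

PRUITT, W. E. (1981). General one-sided laws of the iterated logarithm. *Ann. Probab.* **9** 1–48.

RADO, R. (1946). A theorem on general measure. *J. London Math. Soc.* **21** 291–300.
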